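# Worst-case complexity of penalized weighted least absolute deviation regression

Claude

*Autonomous unpublished manuscript*

The penalized weighted least absolute deviation (PWLAD) estimator of Gao and Feng is computed by alternating weighted least absolute deviation (LAD) fits with weight updates, until every weight changes by less than a tolerance $\epsilon$. We study how many fits this takes from the LAD start, for $n$ observations, $p$ coefficients and a fixed tuning parameter. With equal penalties and a solver that returns elemental fits, the number is at most $\min\{\binom np+1,\ 2n/\epsilon^2+2\}$. We show that both exponents, $p$ and $2$, are optimal. In particular, for $n\ge18p$ and sufficiently small $\epsilon$, some data sets need $(n/(11p))^p$ fits, although only $p$ observations are ever down-weighted. With suitably chosen unequal penalties, a bound of the same form holds for every $\epsilon<1$. We also prove that deciding whether the algorithm reports a given observation as an outlier is PSPACE-complete when all inputs are written in binary. All results concern the worst case over data sets.

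AMS 2000 subject classifications: Primary 62F35, 68Q25; secondary 90C26.
Keywords and phrases: Alternating minimization, Elemental fit, Iteration complexity, Outlier detection, Robust regression.

## 1. INTRODUCTION

Consider observations $(\mathbf x_i,y_i)\in\mathbb R^p\times\mathbb R$, $1\le i\le n$, with residuals $r_i(\boldsymbol\beta)=y_i-\mathbf x_i'\boldsymbol\beta$ and a design matrix of rank $p$. To fit the regression and find outliers together, Gao and Feng [7] proposed minimizing

$$Q(\boldsymbol\beta,\mathbf w)=\frac12\sum_{i=1}^n w_i^2|r_i(\boldsymbol\beta)|+\lambda\sum_{i=1}^n\varpi_i(1-w_i),\qquad 0<w_i\le1. \tag{1}$$

Here $\lambda>0$ is a tuning parameter and the $\varpi_i>0$ are penalty factors. Observation $i$ is *flagged* as an outlier when $w_i<1$. Their Algorithm 1 minimizes (1) over $\boldsymbol\beta$ and $\mathbf w$ in turn. Their consistency theorem treats one weight update from a good initial estimator, and gives no guarantee for the iteration itself. We ask how good such a guarantee can be.

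The algorithm belongs to the same family as the local linear approximation [17], reweighted $\ell_1$ minimization [4] and the difference-of-convex algorithm [13]. Two kinds of general guarantee are known for this family. One is finite termination on polyhedral problems, obtained by counting vertices [10, 13]. The other is a bound of order $\epsilon^{-2}$ for reaching approximate stationarity. The latter is exact over a general class of difference-of-convex functions [1], but that class is much larger than the class of regression criteria built from $n$ observations.

Statistical assumptions can give much faster convergence. Two steps of the local linear approximation suffice from a good start [5], and gradient descent is efficient for smooth robust losses under regular random designs [11]. These results do not cover arbitrary contamination of the predictors.

Slow examples are known for other iterations. The $k$-means and iterative closest point methods can take exponentially many steps [3, 16]. Predicting the outcome of $k$-means or of Dantzig's simplex rule is PSPACE-complete [6, 14]. These constructions do not apply to (1), where each step solves an entire LAD problem and each weight is a prescribed function of one residual. We know of no published matching bounds in $n$ and $p$, or PSPACE-hardness result, for iteratively reweighted LAD regression.

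We prove both for PWLAD. When the tolerance is small, the worst-case number of fits has the same order $n^p$ as exhaustive search over all elemental fits. The exponent in the bound $\epsilon^{-2}$ cannot be lowered uniformly in $p$. Finally, unless P = PSPACE, no polynomial-time implementation reproduces the reported outlier set on all inputs.

Two ideas come from earlier work. Nested back-and-forth motion underlies the Klee–Minty cube, deformed products and Nesterov's Chebyshev–Rosenbrock function [2, 8, 9]. Using a long descent path as a clock that drives a circuit follows Orponen's work on Hopfield networks [12]. Our contribution is a family of regression data sets on which the LAD step can be solved explicitly and made to perform both tasks, with few enough observations to give sharp exponents.

Section 2 describes the algorithm and this family. Section 3 states the theorems, and Section 4 gives the examples behind them. Section 5 contains a discussion and Section 6 the proofs.

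## 2. PWLAD: ALGORITHM AND TEST DATA

### 2.1 The iteration

Start from $\mathbf w^{(0)}=(1,\dots,1)'$, so that the first iterate is the LAD fit. For $t\ge1$, Algorithm 1 of [7] computes

$$\boldsymbol\beta^{(t)}\in\arg\min_{\boldsymbol\beta}\sum_{i=1}^n\big(w_i^{(t-1)}\big)^2|r_i(\boldsymbol\beta)|,\qquad w_i^{(t)}=\min\Big\{1,\frac{\lambda\varpi_i}{|r_i(\boldsymbol\beta^{(t)})|}\Big\}. \tag{2}$$

It stops at

$$T=\min\{t\ge1:\|\mathbf w^{(t)}-\mathbf w^{(t-1)}\|_\infty<\epsilon\}.$$

An *elemental fit* is a vector $\boldsymbol\beta$ that interpolates $p$ observations with linearly independent predictors. Each LAD problem in (2) has an elemental solution, and we assume that the solver returns one. In our examples every LAD problem has a unique solution, so the lower bounds hold for every exact solver.

### 2.2 A family of data sets

In this subsection $\lambda=\varpi_i=1$. We specify each observation by its residual, which may be any affine function of $\boldsymbol\beta$. Fix an integer $m\ge2$, and choose the following for each $1\le j\le p$.

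- Numbers $\alpha_j>0$ and $b_j$. Put $a_j=\alpha_j^2/4$ and $J_j=[-4/\alpha_j,4/\alpha_j]$.
- Finitely many *cut points* in $[-m,m]$, which divide $J_j$ into *cells*. The cells carry integer *labels* in $[-m+1,m-1]$, strictly increasing from left to right. The cell with label $k$ has length $L_{jk}$.
- For each $l>j$, a continuous function $P_{jl}$ on $J_j$ that is affine on each cell. Its slope on cell $k$ is $P'_{jlk}$, and the average of its values at the two ends of $J_j$ is $\bar P_{jl}$.

We require three conditions.

(A1) $m\sum_{l>j}(a_l/a_j)|P'_{jlk}|\le1/4$ for all $j$ and $k$.

(A2) $|b_l|+\sum_{j<l}\sup|P_{jl}|<1/\alpha_l$ for all $l$.

(A3) $m\sum_j\alpha_j\le1/10$.

Define

$$\ell_{jk}(\boldsymbol\beta)=\beta_j-k-\sum_{l>j}\frac{a_l}{a_j}P'_{jlk}\beta_l,\qquad g_l=-\frac{\alpha_l}4-a_l\Big(b_l+\sum_{j<l}\bar P_{jl}\Big).$$

The data set consists of

- one *cell observation* for each $(j,k)$, with residual $\frac12a_jL_{jk}\ell_{jk}(\boldsymbol\beta)$;
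- one *outlier* for each $j$, with residual $2+\alpha_j\beta_j$;
- one *balancing observation*, with residual $\frac12+\mathbf g'\boldsymbol\beta$.

For a label vector $\mathbf c=(c_1,\dots,c_p)$, let $\boldsymbol\beta(\mathbf c)$ solve the triangular system $\ell_{jc_j}(\boldsymbol\beta)=0$, $1\le j\le p$. Backward induction on $j$ with (A1) gives

$$\|\boldsymbol\beta(\mathbf c)\|_\infty\le m,\qquad|\beta_j(\mathbf c)-c_j|\le\tfrac14,\qquad|\ell_{jk}(\boldsymbol\beta(\mathbf c))-(c_j-k)|\le\tfrac12. \tag{3}$$

**Lemma 1.** *Assume (A1)–(A3). Give outlier $j$ a weight $v_j\in(0,1]$ and every other observation the weight 1. Let $G$ be the resulting LAD criterion in (2). Define recursively*

$$z_l=\frac{1-4v_l^2}{\alpha_l},\qquad\theta_l=z_l+b_l+\sum_{j<l}P_{jl}(\theta_j). \tag{4}$$

*(a) Each $\theta_l$ is interior to $J_l$. If all $v_j=1$, each $\theta_l$ is interior to the leftmost cell.*

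*(b) Suppose each $\theta_j$ lies in the cell labeled $c_j^+$, at distance at least $\mu>0$ from its ends. Then, for all $\boldsymbol\beta$,*

$$G(\boldsymbol\beta)\ge G(\boldsymbol\beta(\mathbf c^+))+\tfrac12\mu\,(\min_ja_j)\,\|\boldsymbol\beta-\boldsymbol\beta(\mathbf c^+)\|_\infty. \tag{5}$$

*(c) The weight update at any $\boldsymbol\beta(\mathbf c)$ flags exactly the $p$ outliers. The updated weights satisfy $|z_j-\beta_j(\mathbf c)|\le\alpha_jm^2$.*

Thus the weights of the outliers store the current coefficients. The next LAD fit shifts each stored value by an amount that depends on the earlier coordinates, and then rounds it to a label.

## 3. ITERATION COMPLEXITY

The upper bounds follow from the usual descent argument. Let $\kappa=\sum_i\varpi_i/\min_i\varpi_i$, which equals $n$ for equal penalties.

**Theorem 1.** *For every data set with a design of rank $p$, all finite positive $\lambda$ and $\varpi_i$, and every $\epsilon>0$,*

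$$T\le\min\Big\{\binom np+1,\ \frac{2\kappa}{\epsilon^2}+2\Big\}.$$

Our main lower bound needs control of only part of the sample. Put $\delta_p=8^{-(p+1)(p+4)/2}$.

**Theorem 2.** *Let $p\ge1$, $N\ge18p$ and $\lambda>0$. Take any finite, possibly empty, set of observations with any penalty factors. One can append $N$ observations with $\varpi_i=1$ so that every LAD step has a unique solution and*

$$T\ge\Big(\frac N{11p}\Big)^p\qquad\text{whenever }0<\epsilon\le\delta_pN^{-(p+3)/2}.$$

*Only $p$ of the appended observations are ever flagged.*

**Corollary 1.** *Suppose all $\varpi_i=1$.*

*(a) If $n\ge18p$ and $\epsilon\le\delta_pn^{-(p+3)/2}$, the largest value of $T$ over all data sets lies between $(n/(11p))^p$ and $(en/p)^p+1$.*

*(b) Let $\Lambda=\log(1/\epsilon)$. There is an absolute constant $C$ such that, for every sufficiently small $\epsilon$, some data set (with $p$ depending on $\epsilon$) has*

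$$n\le\exp(C\Lambda^{2/3})\qquad\text{and}\qquad T\ge\epsilon^{-2}\exp(-C\Lambda^{2/3}).$$

Part (b) gives $\epsilon^{-2+o(1)}$ iterations from $\epsilon^{-o(1)}$ observations. Hence no bound of the form $\mathrm{poly}(n)\,\epsilon^{-s}$ holds with $s<2$.

With equal penalties, a fixed tolerance stops the algorithm after $O(n)$ fits. Unequal penalties can remove this protection.

**Theorem 3.** *For every $\epsilon\in(0,1)$, $p\ge1$ and $n\ge36p$, there are data and penalty factors taking two values such that, with $\lambda=1$, every LAD step has a unique solution and $T\ge(n/(23p))^p$.*

One might still hope to find the output without running all the iterations. For the next result, fix any polynomial-time LAD solver that returns elemental fits.

**Theorem 4.** *Given rational data with a design of rank $p$, and rational $\lambda$, $\varpi_i$ and $\epsilon$, all in binary, it is PSPACE-complete to decide whether $w_n^{(T)}<1$. Hardness holds on instances where every LAD step has a unique solution and either $w_n^{(T)}=1$ or $w_n^{(T)}\le2^{-n}$. One may further impose either one of these restrictions:*

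*(a) all $\varpi_i=1$;*

*(b) $\epsilon=1/2$ and the $\varpi_i$ take two values.*

*Remark 1*: By Theorem 1, the algorithm runs in polynomial time when $\kappa$ and $1/\epsilon$ are both polynomially bounded. Theorem 4 shows that, unless P = PSPACE, bounding just one of them is not enough.

*Remark 2*: The function $\min_{\mathbf w}Q(\boldsymbol\beta,\mathbf w)$ is nonnegative, and it is concave on each polyhedron where the residual signs are fixed. It is therefore minimized at an elemental fit, and deciding whether $\min Q$ is at most a given rational number is in NP. Unless NP = PSPACE, predicting the algorithm is harder than this decision problem for the exact estimator.

*Remark 3*: Our examples have no intercept. To add an intercept $\beta_0$ to an example of size $n$, append $n+1$ observations with residual $-\beta_0$. By induction they keep weight 1 and force $\beta_0=0$ in every step. Corollary 1(b), Theorems 3 and 4, and the lower bound in Corollary 1(a) thus have versions with an intercept, in which $p$ counts the slopes and the sample size is $2n+1$.

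## 4. EXAMPLES

Both examples belong to the family of Section 2.2. Any $b_j$ or $P_{jl}$ that is not specified is zero.

### 4.1 Constructions

**Example 1.** *[Counter]* Let $m\ge16$ be a power of 4, and let $p=q\ge1$. For $j\le q$, use the cut points $-m+2,-m+4,\dots,m-2$ and the labels $-m+1,-m+3,\dots,m-1$. Let $Z$ be continuous and affine on each cell, with $Z(2k)=(-1)^k$ for $|2k|\le m$. All its slopes are $\pm1$. Put

$$\eta_j=64^{\,j-q-1}\quad(0\le j\le q),\qquad\alpha_1=\frac{\eta_0}{m^2},\qquad\alpha_{j+1}=\alpha_j\sqrt{\eta_j/m}\quad(1\le j<q).$$

Let $f_j=1-\eta_j/2$ for $j<q$, and $f_q=1+\eta_q/2$. Finally, set

$$b_1=f_1+\omega,\qquad P_{j,j+1}=f_{j+1}Z\quad(1\le j<q),$$

where $\omega\in(0,\eta_0]$ will be chosen to avoid ties.

**Example 2.** *[Counter with a circuit]* Take Example 1 with $m=16$, and add coordinates $l=q+1,\dots,p$, called *gates*. Each gate has cut points $\pm1/2$, labels $-1,0,1$, and $\alpha_l=\alpha_{l-1}\eta_0/m$. The labels $-1$ and $1$ represent the bits 0 and 1.

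Write $[x]=\min\{1,\max\{0,x\}\}$. An *input* to gate $l$ is one of the following, or one minus one of them:

- the constant 0;
- $[\theta_j/2]$ or $[-\theta_j/2]$, with $j\le q$;
- $[\theta_j+1/2]$, with $q<j<l$.

Each gate has two inputs $X$ and $Y$. We choose $b_l$ and the $P_{jl}$ so that (4) becomes

$$\theta_l=z_l+4(X+Y)-6\quad\text{(AND gate)}\qquad\text{or}\qquad\theta_l=z_l+4(X-Y)\quad\text{(latch)}. \tag{6}$$

Conditions (A1)–(A3) hold in both examples. For a gate $l$, the slopes of $P_{jl}$ are at most 8 in absolute value. The gates therefore contribute at most

$$8m\cdot2(\eta_0/m)^2\le\eta_0 \tag{7}$$

to the left side of (A1). The counter contributes at most $2\eta_q=1/32$. The left side of (A2) is at most 2 for $l=1$, at most $8/\alpha_{l-1}$ for $2\le l\le q$, and at most 14 for a gate. Since $\alpha_1\le2^{-20}$ and $\alpha_l\le\alpha_{l-1}/256$, (A2) follows. Lastly, $m\sum_j\alpha_j\le2\eta_0/m$, which gives (A3).

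### 4.2 Behavior of the iterates

For a label vector $\mathbf c$ and $1\le j\le q$, define

$$D_1=1,\qquad e_j=c_j+D_j,\qquad D_{j+1}=Z(e_j),\qquad u_j=D_jc_j/m,$$

and put $u_{q+1}=1$. Here $D_j=\pm1$ is the direction of coordinate $j$, and it depends only on $c_1,\dots,c_{j-1}$. The even integer $e_j$ is the next one in that direction, and $u_j$ measures progress.

**Lemma 2.** *In either example, the following holds for all but finitely many $\omega\in(0,\eta_0]$. For every current iterate $\boldsymbol\beta(\mathbf c)$ and every $j\le q$, the number $\theta_j$ is not a cut point and $|\theta_j-e_j|\le1/32$. The new label $c_j^+$ is $c_j$ or $c_j+2D_j$; in the second case we say that $j$ moves. Moreover:*

*(a) $j$ moves only if $u_{j+1}>3/8$;*

*(b) $j$ moves if $u_{j+1}>5/8$ and $D_jc_j<m-1$.*

From now on $\omega$ avoids the exceptional values.

**Lemma 3.** *In Example 2, every LAD step has a unique solution and all gate labels are $\pm1$. In the step from $\mathbf c$ to $\mathbf c^+$, the inputs $[\pm\theta_j/2]$ act as the bits $I\{\pm e_j>0\}$, and $[\theta_j+1/2]$ is the new bit of gate $j$. An AND gate takes the bit $X\wedge Y$. A latch is set to 1 if $(X,Y)=(1,0)$, is cleared to 0 if $(X,Y)=(0,1)$, and otherwise keeps its bit.*

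So each coordinate of the counter waits for the next one to cross the middle of its range. It then advances one cell, which sends the next one back.

For $j\le q$, call an interval of times a *$j$-sweep* if $c_1,\dots,c_{j-1}$ are constant on it, $u_j<-3/8$ at its start and $u_j>3/8$ at its end. A *$(q+1)$-sweep* is any nonempty interval on which $c_1,\dots,c_q$ are constant. Let $V$ be the set of the $3m/8$ odd integers in $(-3m/8,3m/8)$.

**Lemma 4.** *Run (2) on either example without stopping.*

*(a) There is a time $t^*$ such that $[1,t^*]$ is a 1-sweep and some $j\le q$ moves in each step $t\to t+1$ with $1\le t<t^*$.*

*(b) For $j\le q$ and $k\in V$, every $j$-sweep contains a $(j+1)$-sweep on which $c_j=k$. In particular, $t^*\ge(3m/8)^q$.*

*(c) If $\epsilon\le\delta_qm^{-(q+3)/2}$, then $T>t^*$.*

## 5. DISCUSSION

For fixed $p$ and small tolerance, the PWLAD iteration can visit a constant fraction of all elemental fits. Its reported outlier set can also encode the answer to any polynomial-space computation. Substantially better guarantees than Theorem 1 must therefore restrict the data or change the algorithm.

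The examples are finely tuned, and their predictors have very different magnitudes. They do not imply slow convergence under a regular random design. We also keep $\lambda$ fixed, and the unequal penalty factors in Theorems 3 and 4(b) are chosen by us, not by the screening rule of [7].

Two questions remain. For fixed $p$ and equal penalties, order $n^p$ is attained at $\epsilon\asymp n^{-(p+3)/2}$, while Theorem 1 excludes it for $\epsilon\gg n^{-(p-1)/2}$. We have not located the transition between these rates. It would also be useful to know whether small random perturbations of the data make the number of iterations polynomial, as they do for the iterative closest point method [3].

## 6. PROOFS

*Proof of Theorem 1.* Write $\lambda_i=\lambda\varpi_i$ and $h(w)=\frac12w^2|r|+\lambda_i(1-w)$. Let $w^+=\min\{1,\lambda_i/|r|\}$. If $|r|\ge\lambda_i$, then $h(w)-h(w^+)=\frac12|r|(w-w^+)^2$. If $|r|<\lambda_i$, then $w^+=1$ and

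$$h(w)-h(1)=(1-w)\big\{\lambda_i-\tfrac12|r|(1+w)\big\}\ge\tfrac12\lambda_i(1-w)^2.$$

Let $Q_t=Q(\boldsymbol\beta^{(t)},\mathbf w^{(t)})$. The LAD step does not increase $Q$, so for $t\ge2$,

$$Q_{t-1}-Q_t\ge\frac12\sum_i\lambda_i\big(w_i^{(t)}-w_i^{(t-1)}\big)^2.$$

For $2\le t<T$, the right side is at least $\frac12\epsilon^2\min_i\lambda_i$. Since $0\le Q_t\le\sum_i\lambda_i$, we get $T-2\le2\kappa/\epsilon^2$. Also, $Q_t$ is a function of $\boldsymbol\beta^{(t)}$. The elemental fits $\boldsymbol\beta^{(1)},\dots,\boldsymbol\beta^{(T-1)}$ are therefore distinct, and $T-1\le\binom np$. □

*Proof of Lemma 1.* (a) We have $|z_l|\le3/\alpha_l$, so (A2) gives $|\theta_l|<4/\alpha_l$ by induction. If $v_l=1$, then $z_l=-3/\alpha_l$ and $\theta_l<-2/\alpha_l<-m$.

(c) Evaluate the residuals at $\boldsymbol\beta=\boldsymbol\beta(\mathbf c)$. Since $\frac12a_jL_{jk}\le\alpha_j$, each cell residual is at most $2m\alpha_j\le1/5$ in absolute value. By (A2), $|g_l|\le\alpha_l/2$, so the balancing residual lies in $[0.45,0.55]$. The outlier residuals lie in $[1.9,2.1]$.

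Thus only the outliers are flagged, and $v_j=1/(2+\alpha_j\beta_j)$. With $s=\alpha_j\beta_j/2$, so that $|s|\le1/20$,

$$|z_j-\beta_j|=\frac{|3s^2+2s^3|}{\alpha_j(1+s)^2}\le\frac{4s^2}{\alpha_j}\le\alpha_jm^2.$$

(b) Let $s_{jk}$ be the average of $\operatorname{sign}(\theta_j-x)$ over $x$ in cell $k$ of $J_j$. Then $s_{jk}=\operatorname{sign}(c_j^+-k)$ for $k\ne c_j^+$, and $\frac12L_{jk}(1-|s_{jk}|)\ge\mu$ for $k=c_j^+$. Integrating over $J_j$ gives

$$\frac12\sum_kL_{jk}s_{jk}=\theta_j,\qquad\frac12\sum_kL_{jk}s_{jk}P'_{jlk}=P_{jl}(\theta_j)-\bar P_{jl}.$$

Consider the affine function

$$G_0(\boldsymbol\beta)=\sum_{j,k}\tfrac12a_jL_{jk}s_{jk}\ell_{jk}(\boldsymbol\beta)+\sum_jv_j^2(2+\alpha_j\beta_j)+\tfrac12+\mathbf g'\boldsymbol\beta.$$

Since $\alpha_lv_l^2=\alpha_l/4-a_lz_l$, its derivative in $\beta_l$ is

$$a_l\Big\{\theta_l-\sum_{j<l}P_{jl}(\theta_j)-z_l-b_l\Big\}=0.$$

So $G_0$ is constant. By (3) and the residual bounds in (c), it agrees with $G$ at $\boldsymbol\beta(\mathbf c^+)$. The inequality $|x|\ge sx+(1-|s|)|x|$ now gives

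$$G(\boldsymbol\beta)\ge G(\boldsymbol\beta(\mathbf c^+))+\mu\sum_ja_j|\ell_{jc_j^+}(\boldsymbol\beta)|.$$

Let $\boldsymbol\Delta=\boldsymbol\beta-\boldsymbol\beta(\mathbf c^+)$, and choose $j$ with $|\Delta_j|=\|\boldsymbol\Delta\|_\infty$. By (A1), $|\ell_{jc_j^+}(\boldsymbol\beta)|\ge\|\boldsymbol\Delta\|_\infty/2$. This proves (5). □

*Proof of Lemma 2.* For fixed $\mathbf c$, neither $\boldsymbol\beta=\boldsymbol\beta(\mathbf c)$ nor $\mathbf z$ depends on $\omega$. For $j\le q$, the number $\theta_j$ is a piecewise affine function of $\omega$, with finitely many pieces and nonzero slopes $\pm f_2\cdots f_j$. There are finitely many label vectors, so only finitely many $\omega$ put some such $\theta_j$ on a cut point. Exclude these values.

The slope of $Z$ on the cell labeled $c_j$ is $Z(c_j+1)=-Z(c_j-1)=D_jD_{j+1}$. For $j<q$ we have $a_{j+1}/a_j=\eta_j/m$. By (7),

$$\Big|\beta_j-c_j-\frac{\eta_j}mD_jD_{j+1}f_{j+1}\beta_{j+1}\Big|\le\eta_0.$$

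By (3), $|f_{j+1}\beta_{j+1}-c_{j+1}|/m\le\eta_{j+1}/2+1/(4m)\le1/32$. Hence

$$|\beta_j-c_j-D_j\eta_ju_{j+1}|\le\eta_0+\eta_j/32\qquad(j<q).$$

For $j=q$, (7) gives $|\beta_q-c_q|\le\eta_0$. Lemma 1(c) gives $|z_j-\beta_j|\le\eta_0$ for all $j$.

We show by induction on $j$ that

$$\theta_j-e_j=D_j\eta_j\big(u_{j+1}-\tfrac12\big)+E_j,\qquad|E_j|\le\eta_j/8. \tag{8}$$

This implies $|\theta_j-e_j|\le2\eta_j\le1/32$.

For $j=1$, the difference $\theta_j-z_j-f_jD_j$ equals $\omega$. For $j>1$, it equals $f_j\{Z(\theta_{j-1})-Z(e_{j-1})\}$. In both cases its absolute value is at most $4\eta_{j-1}$. Collecting terms and using the definition of $f_j$, we obtain (8) with

$$|E_j|\le2\eta_0+\eta_j/32+4\eta_{j-1}\le\eta_j/8.$$

If $D_jc_j=m-1$, then $e_j=\pm m$ and $\theta_j$ stays in the current outer cell. Otherwise $e_j$ is the cut point between the cells $c_j$ and $c_j+2D_j$. In that case $j$ moves exactly when $D_j(\theta_j-e_j)>0$. Both (a) and (b) follow from (8). □

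*Proof of Lemma 3.* By Lemma 1(a) and (b), the first iterate is unique and has all gate labels equal to $-1$. Suppose the current gate labels are $\pm1$, and treat the gates in order.

Inputs from the counter are within $1/64$ of the stated bits by Lemma 2. Inputs from earlier gates are exact by induction. Also $|z_l-c_l|\le1/4+\eta_0<3/8$. Hence $\theta_l$ differs by less than $1/2$ from $c_l+4(X+Y)-6$ or $c_l+4(X-Y)$, evaluated at the exact bits.

These are odd integers, so $|\theta_l|>1/2$. Their signs give the stated rules, and Lemma 1(b) gives uniqueness. □

*Proof of Lemma 4.* (a) Suppose $D_jc_j<m-1$ for some $j\le q$. The largest such $j$ has $u_{j+1}\ge(m-1)/m>5/8$, so it moves. The smallest index that moves keeps its direction, and so $(u_1,\dots,u_q)$ increases in lexicographic order.

There is therefore a first time $t^*$ at which $D_jc_j=m-1$ for all $j\le q$. Since $c_1=-m+1$ at time 1, the interval $[1,t^*]$ is a 1-sweep.

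(b) On a $j$-sweep, $D_j$ is constant and $D_jc_j$ increases by 0 or 2 in each step. The times in the sweep at which $c_j=k$ thus form a nonempty interval $[s,t]$, and $s-1$ and $t+1$ also belong to the sweep. This proves the claim for $j=q$.

Let $j<q$. Coordinate $j$ moves in the steps $s-1\to s$ and $t\to t+1$. By Lemma 2(a), $u_{j+1}>3/8$ at times $s-1$ and $t$. In the step $s-1\to s$, the label $c_{j+1}$ stays or advances in its old direction. In the same step $e_j$ changes by 2, so $D_{j+1}$ changes sign. Hence $u_{j+1}<-3/8$ at time $s$, and $[s,t]$ is a $(j+1)$-sweep.

By induction, $(c_1,\dots,c_q)$ takes every value in $V^q$ during $[1,t^*]$.

(c) When $j$ moves, $\beta_j$ changes by at least 1. The weight $1/(2+\alpha_j\beta_j)$ then changes by at least $\alpha_j/8\ge\alpha_q/8$, and

$$\frac{\alpha_q}8=\frac{\eta_0}{8m^2}\prod_{j=1}^{q-1}\sqrt{\eta_j/m}=\delta_qm^{-(q+3)/2}.$$

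At $t=1$, the outlier weights fall from 1 to at most $1/1.9$. The stopping rule therefore fails at all times $1,\dots,t^*$. □

*Proof of Theorem 2.* Let $m$ be the largest power of 4 with $p(m+2)\le N$. Then $m\ge16$ and $N/p<4m+2\le33m/8$, so $3m/8>N/(11p)$.

Example 1 with $q=p$ has $p(m+1)+1\le N$ observations. Pad it to size $N$ with observations $(\mathbf 0,0)$. For this data set alone and $\lambda=1$, the theorem follows from Lemmas 1, 2 and 4, because $m\le N$.

Only finitely many weight vectors occur. Thus (5) holds in every step with a common coefficient $\sigma>0$ in front of the norm. Replace each constructed observation $(\mathbf x,y)$ by $(\lambda M\mathbf x,\lambda y)$, where $M>0$. Its updated weight at $\boldsymbol\beta/M$, with tuning parameter $\lambda$, equals its original updated weight at $\boldsymbol\beta$. The LAD criterion becomes $\lambda G(M\boldsymbol\beta)$, with growth coefficient $\lambda M\sigma$.

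Whatever their weights, the given observations add a function that is Lipschitz for $\|\cdot\|_\infty$ with constant $K=\sum\|\mathbf x_i\|_1$, the sum being over those observations. Take $M>K/(\lambda\sigma)$. By induction, every iterate for the combined data is unique and equals the original iterate divided by $M$. The appended observations have the same weights as before, so $T>t^*$. □

*Proof of Corollary 1.* Part (a) combines Theorem 1, Theorem 2 with $N=n$, and $\binom np\le(en/p)^p$.

For (b), take $p=\lceil\Lambda^{1/3}\rceil$ and $n=N=\lfloor(\delta_p/\epsilon)^{2/(p+3)}\rfloor$. Then $\log n=2\Lambda/(p+3)-O(p)$, which has order $\Lambda^{2/3}$. In particular, $n\ge18p$ for small $\epsilon$. Theorem 2 gives

$$\log T\ge p\log n-p\log(11p)=2\Lambda-O(\Lambda/p+p^2)=2\Lambda-O(\Lambda^{2/3}).\qquad\square$$

*Proof of Theorem 3.* Take Example 1, with $m$ and $\sigma$ as in the proof of Theorem 2 for $N=\lfloor n/2\rfloor$. For every cell $(j,k)$ of the counter, add an observation with

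$$\text{residual }\ \zeta\,\ell_{jk}(\boldsymbol\beta)\qquad\text{and penalty factor }\ \zeta(1-\epsilon)/2. \tag{9}$$

Pad to size $n$. The added terms of the LAD criterion have total Lipschitz constant at most $2\zeta qm$. If $0<\zeta<\sigma/(2qm)$, the iterates remain unique and unchanged.

By (3), observation (9) has weight 1 at $\boldsymbol\beta(\mathbf c)$ if $c_j=k$, and weight at most $1-\epsilon$ otherwise. Some weight therefore changes by at least $\epsilon$ at time 1 and whenever a coordinate moves. Hence

$$T>t^*\ge\Big(\frac{\lfloor n/2\rfloor}{11p}\Big)^p\ge\Big(\frac n{23p}\Big)^p.\qquad\square$$

*Proof of Theorem 4.* Elemental fits and their weights have polynomial bit length. The algorithm needs to store only two consecutive iterates, and it stops by Theorem 1. The problem is therefore in PSPACE.

For hardness, we use the theorem of Stockmeyer and Meyer [15] that deciding the truth of a quantified Boolean formula

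$$\mathsf Q_1\xi_1\cdots\mathsf Q_q\xi_q\ F(\xi_1,\dots,\xi_q),\qquad\mathsf Q_j\in\{\exists,\forall\},$$

is PSPACE-complete. Let $F_j(\xi_1,\dots,\xi_j)$ be the truth value when the first $j$ variables are fixed and the rest are quantified. Thus $F_q=F$, and $F_0$ is the answer.

*The circuit.* We use Example 2. By Lemma 3, AND gates and complements can evaluate any Boolean circuit within one step. Call the step $t\to t+1$ "step $t$". In each step, let $\xi_j=I\{e_j>0\}$. Let $H_j$ indicate that $e_i=0$ for some $i\le j$, with $H_0=0$. Compute $A_q=F(\boldsymbol\xi)\wedge\neg H_q$. Then, for $j=q,\dots,1$, add:

- two latches $B_{j0}$ and $B_{j1}$, where $B_{jv}$ has inputs $X=A_j\wedge I\{\xi_j=v\}$ and $Y=H_{j-1}$;
- the bit $A_{j-1}$, equal to $B_{j0}\vee B_{j1}$ if $\mathsf Q_j=\exists$ and to $B_{j0}\wedge B_{j1}$ if $\mathsf Q_j=\forall$.

The last gate, coordinate $p$, is a latch with $X=A_0$ and $Y=0$. All latches start at 0, and the number of gates is polynomial in the size of the formula.

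*Claim 1. In any step, $A_j=1$ implies $H_j=0$ and $F_j(\xi_1,\dots,\xi_j)=1$.*

This is clear for $j=q$. Assume it for some $j\ge1$. Whenever $H_{j-1}=1$, we have $H_j=1$ and hence $A_j=0$, so both latches $B_{jv}$ are cleared. Thus, if $B_{jv}=1$ in step $t$, it was set in some step $s\le t$, and $H_{j-1}=0$ throughout $[s,t]$.

In one step, $c_i$ changes by $0$ or $2D_i$, and $D_i$ changes by $0$ or $-2D_i$. The even integer $e_i$ therefore changes by at most 2, and cannot change sign without taking the value zero. So $\xi_1,\dots,\xi_{j-1}$ are constant on $[s,t]$. The claim for $j$, applied in step $s$, gives $F_j(\xi_1,\dots,\xi_{j-1},v)=1$. The claim for $j-1$ follows from the definition of $A_{j-1}$.

*Claim 2. If $H_{j-1}=0$ and $F_{j-1}(\xi_1,\dots,\xi_{j-1})=1$ on a $j$-sweep $[s,t]$, then $A_{j-1}=1$ in step $t$.*

Note that $e_1,\dots,e_{j-1}$ are constant on the sweep. The claim is clear for $j=q+1$. Let $j\le q$ and assume it for $j+1$. By Lemma 4(b), the sweep contains $(j+1)$-sweeps with $c_j=-3$ and with $c_j=3$. On these, $H_j=0$, and $\xi_j$ equals 0 and 1 respectively.

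Hence every $B_{jv}$ with $F_j(\xi_1,\dots,\xi_{j-1},v)=1$ is set during $[s,t]$. Neither latch is cleared during $[s,t]$. This proves the claim.

Take $\epsilon=\alpha_q/8$, so that $T>t^*$ by Lemma 4(c). If $F_0=0$, Claim 1 shows that the last latch is never set. If $F_0=1$, Claim 2 shows that it is set by step $t^*$. It is never cleared, and $\beta_p(\mathbf c)=c_p$. Therefore $\beta_p^{(T)}=1$ if the formula is true, and $\beta_p^{(T)}=-1$ otherwise.

*Reading the answer from a weight.* Append observations $n-1$ and $n$, with residuals $2^n(3+\beta_p)$ and $2^n(1-\beta_p)$ and penalty factors 1.

Their weights are equal at the start and whenever the current $\beta_p$ is $-1$. Their joint contribution to the next LAD criterion is then minimized on all of $-3\le\beta_p\le1$. When the current $\beta_p$ is 1, observation $n$ has the larger weight. The contribution is then minimized at $\beta_p=1$, where the last latch remains.

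In every case, the original next iterate also minimizes the added contribution. The iterates are thus unchanged and unique, and (5) still holds. We obtain $w_n^{(T)}=1$ if the formula is true, and $w_n^{(T)}=2^{-n-1}$ if it is false.

*Bit length.* Apart from $\omega$, all parameters are dyadic rationals whose length is polynomial in $p$. Uniformly in $\mathbf c$, the vectors $\boldsymbol\beta(\mathbf c)$ and $\mathbf z$ are rational of polynomial length. Each exceptional $\omega$ in Lemma 2 solves a nondegenerate linear equation with coefficients of polynomial length. So there is a fixed polynomial $\pi$ such that $\omega=2^{-\pi(p)}$ is smaller than $\eta_0$ and than every positive exceptional value.

With this $\omega$, the data can be written down in polynomial time. Since PSPACE is closed under complement, this proves hardness under (a).

For (b), also insert the observations (9), with $\epsilon=1/2$, before the final pair. In every step the $\theta_j$ are rationals of polynomial length that are interior to their cells. Thus $\mu$ in (5), and hence $\sigma$, is at least $2^{-\mathrm{poly}(p)}$, and $\zeta$ can be chosen of polynomial length. As in the proof of Theorem 3, the iterates are unchanged and $T>t^*$. The same reduction applies. □
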